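# On the stability of NMPC without N-reachability: a short proof for the unsquared terminal penalty and a counterexample for the squared one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir (2025) replaces the $N$-reachability of the target by the reachability of a steady pair with contracted stage cost, and claims practical stability for a large terminal weight $\gamma$. That paper penalizes the terminal derivative by $\gamma^2\|f_c\|^2$ in its theory and by $\gamma^2\|f_c\|$ in its example. We work under its assumptions, reading its steady-state correction assumption as a bound on every predicted stage cost. For the unsquared penalty and large $\gamma$, three comparisons of costs give an exact decrease inequality and geometric convergence of the stage cost. For the squared penalty the claim is false, as a three-state example shows. The same proof recovers the claim for the squared norm when its weight is $\gamma^4$ or, for costs and corrections of quadratic type, a large enough constant times $\gamma^2$.

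## 1. Introduction

A classical stability proof in Nonlinear Model Predictive Control (NMPC) assumes that the target can be reached within the horizon $N$ and then shifts the optimal sequence by one step (Mayne et al., 2000). Shorter horizons become possible when the prediction may end at any steady state (Limon et al., 2008), in particular when the stage cost of that state is heavily weighted (Fagiano and Teel, 2013). Alamir and Pannocchia (2021) impose no terminal constraint and penalize the unsquared norm of the state increment. They obtain practical convergence under $N$-reachability.

Alamir (2025), referred to below as the source, assumes only that a steady pair with contracted stage cost is reachable. Its Proposition 1 states that, for large $\gamma$ and all initial states in a level set of the optimal cost,

$$J^\star(z^{\rm cl}_{k+1})-J^\star(z^{\rm cl}_k)\lesssim-\beta\,\ell(z^{\rm cl}_k),\qquad \lim_{k\to\infty}\ell(z^{\rm cl}_k)\sim0\qquad(\gamma\to\infty).\tag{1}$$

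We read (1) as holding up to errors that vanish, uniformly over the initial states, as $\gamma\to\infty$. The only proof we know is the original one. It shifts the optimal sequence, corrects it at the successor state, and estimates the result asymptotically. Between its equations (33) and (34), an error of order $\gamma^{-1/2}$ is multiplied by $\gamma$ and then neglected.

This step cannot be repaired. **For the squared penalty in equation (7) of the source, statement (1) is false** (Proposition 2). We therefore prove corrected statements, under the assumptions of Section 3 and for large $\gamma$:

- For the unsquared penalty, displayed in equation (42) of the source, (1) holds with no error at all.
- For the squared penalty with weight $\gamma^2$, the decrease inequality holds up to a bounded error, which need not vanish.
- For the squared penalty with weight $\gamma^4$, (1) holds. Under an additional quadratic-type hypothesis, a large enough constant times $\gamma^2$ suffices.

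The simplification is to apply the correction at the *current* state, as a test of optimality. With the unsquared penalty, this forces the optimal prediction to end exactly at rest. The plain shift then finishes the proof, with no Lipschitz estimate on the shifted trajectory and no passage to the limit.

The test is the classical exact penalty argument of Eremin and Zangwill (see Burke, 1991, and Kerrigan and Maciejowski, 2000, for its use in MPC). Inequality (7) below comes from the source. The shift estimate for the squared penalty follows the pattern of Alamir and Pannocchia (2021). Everything used is proved here.

Sections 2 and 3 give the setting and the assumptions. Section 4 contains the stability proof, and Section 5 the counterexample.

## 2. Definitions and Notation

Let $x_{k+1}=f(x_k,u_k)$ be a time discretization of $\dot x=f_c(x,u)$, with inputs in a compact set $\mathbb U\subset\mathbb R^m$. As in the source, the input being applied is part of the extended state $z=(x,u)\in\mathbb R^{n+m}$. A sequence $\mathbf u=(u_1,\dots,u_N)\in\mathbb U^N$ generates the prediction

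$$z_0^{\mathbf u}=z,\qquad z^{\mathbf u}_{i+1}=\bigl(f(z_i^{\mathbf u}),u_{i+1}\bigr).$$

Its cost is

$$J(\mathbf u\,|\,z)=\rho\,\|f_c(z_N^{\mathbf u})\|^p+\gamma\,\ell(z_N^{\mathbf u})+S^{\mathbf u}(z),\qquad S^{\mathbf u}(z)=\sum_{i=0}^N\ell(z_i^{\mathbf u}),\tag{2}$$

where $p\in\{1,2\}$ and $\rho\ge\gamma^2$. Both penalties of the source have $\rho=\gamma^2$.

Let $J^\star(z)$ be the minimum of (2), let $\mathbf u^\star$ be any minimizer, and let $z_i^\star(z)$ be its prediction. The closed loop is $z^{\rm cl}_{k+1}=z_1^\star(z^{\rm cl}_k)$. The initial states of interest form the set

$$\mathbb Z=\{z\mid J^\star(z)\le J_0\},\qquad 0<J_0\le\eta\gamma,\tag{3}$$

where $\eta$ is a fixed constant. This covers a fixed level $J_0$. It also covers a level proportional to $\gamma$, which allows $\mathbb Z$ to retain a given state from which the target is not $N$-reachable.

## 3. Working assumptions

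The assumptions are numbered as in the source. Their constants do not depend on $\gamma$ or $\rho$.

**Assumption 1.** On each compact set, $f$, $f_c$ and $\ell$ are Lipschitz, and $\|f(z)-x\|$ is at most a constant times $\|f_c(z)\|$.

**Assumption 2.** The stage cost $\ell$ is nonnegative, tends to infinity with $\|z\|$, and vanishes only where $f_c=0$.

**Assumption 3.** There is $\alpha\in(0,1)$ such that each $z\in\mathbb Z$ admits $\tilde{\mathbf u}\in\mathbb U^N$ with

$$f_c(z_N^{\tilde{\mathbf u}})=0,\qquad \ell(z_N^{\tilde{\mathbf u}})\le\alpha\,\ell(z).\tag{4}$$

**Assumption 4.** There is $\kappa>0$ such that this sequence can be chosen with

$$S^{\tilde{\mathbf u}}(z)\le\kappa\,\ell(z).\tag{5}$$

**Assumption 5.** There are $\varepsilon_0,c>0$ with the following property. If $z\in\mathbb Z$, $\mathbf u\in\mathbb U^N$ and $e:=\|f_c(z_N^{\mathbf u})\|\le\varepsilon_0$, then some $\check{\mathbf u}\in\mathbb U^N$ satisfies

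$$f_c(z_N^{\check{\mathbf u}})=0,\qquad \ell(z_i^{\check{\mathbf u}})\le\ell(z_i^{\mathbf u})+c\,e\quad(i=1,\dots,N).\tag{6}$$

Two points are made explicit here.

- The last clause of Assumption 1 expresses that $f$ discretizes $f_c$. The source uses it in the proof of its Corollary 1. It implies that $f(z)=x$ whenever $f_c(z)=0$.
- The source displays the inequality in (6) only for $i=N$, so (6) is stronger than its displayed formula. In words, it describes $\check{\mathbf u}$ as a small deformation of $\mathbf u$, and its equation (35) treats the other stage costs as unchanged. We require only that they increase by at most $O(e)$. The counterexample satisfies (6), so it applies under either reading.

Minimizers exist because $J$ is continuous and $\mathbb U^N$ is compact.

## 4. Main results

The optimal cost is compared with the costs of three sequences: the contracting one, the corrected one and the shifted one. Throughout,

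$$\xi=z_N^\star(z),\qquad e=\|f_c(\xi)\|,\qquad \Lambda=\alpha\gamma+\kappa.$$

**Lemma 1.** *Under Assumptions 1–5, if $\gamma\ge\max\{N,\eta/\varepsilon_0^p\}$, then every $z\in\mathbb Z$ satisfies*

$$\gamma\,\ell(\xi)\le J^\star(z)\le\Lambda\,\ell(z),\tag{7}$$

$$\rho\,e^p\le2c\gamma\,e.\tag{8}$$

**Proof.** All terms of (2) are nonnegative, and $J(\tilde{\mathbf u}\,|\,z)\le\Lambda\ell(z)$ by (4) and (5). This gives (7).

Since $e^p\le J_0/\rho\le\eta/\gamma\le\varepsilon_0^p$, Assumption 5 applies to $\mathbf u^\star$. The correction removes the penalty $\rho e^p$ and adds at most $(\gamma+N)ce\le2c\gamma e$ to the other terms. It cannot lower the optimal cost, which gives (8). $\square$

**Proposition 1.** *Let Assumptions 1–5 hold and fix $\beta\in(0,1-\alpha)$. There are constants $\gamma_0$ and $C$ such that, for $\gamma\ge\gamma_0$, $\rho\ge\gamma^2$ and $z\in\mathbb Z$,*

$$J^\star(z_1^\star(z))-J^\star(z)\le-\beta\,\ell(z)+r,\qquad r=\begin{cases}0,&p=1,\\ C\gamma^2/\rho,&p=2.\end{cases}\tag{9}$$

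*If moreover $\delta:=\Lambda r/\beta\le J_0$, then every closed-loop trajectory starting in $\mathbb Z$ stays there, and*

$$\ell(z_k^{\rm cl})\le J^\star(z_k^{\rm cl})\le(1-\beta/\Lambda)^k\,J^\star(z_0^{\rm cl})+\delta.\tag{10}$$

**Proof.** Take $\gamma$ large enough that Lemma 1 applies, $\gamma>2c$, $\Lambda\ge1$ and $\alpha+\kappa/\gamma\le1-\beta$. Then (7) gives $\ell(\xi)\le(1-\beta)\ell(z)$.

From $z_1^\star(z)$, the shifted sequence $(u_2^\star,\dots,u_N^\star,u_N^\star)$ follows the old prediction up to $\xi$ and ends at $\xi^+=(f(\xi),u_N^\star)$. Evaluating its cost yields

$$J^\star(z_1^\star(z))-J^\star(z)\le-\ell(z)+\ell(\xi)+E\le-\beta\,\ell(z)+E,\tag{11}$$

where

$$E=(\gamma+1)\bigl[\ell(\xi^+)-\ell(\xi)\bigr]+\rho\,\|f_c(\xi^+)\|^p.$$

*Case $p=1$.* Since $\rho\ge\gamma^2>2c\gamma$, inequality (8) forces $e=0$. Hence $\xi^+=\xi$ and $E=0$.

*Case $p=2$.* By (3) and (7), $\xi$ lies in the fixed compact set $\{\ell\le\eta\}$. Assumption 1 gives $\|\xi^+-\xi\|=O(e)$, and therefore a constant $K$ with

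$$\ell(\xi^+)-\ell(\xi)\le Ke,\qquad\|f_c(\xi^+)\|\le Ke.$$

By (8), $e\le2c\gamma/\rho$. Thus $E\le2\gamma Ke+\rho K^2e^2\le4(cK+c^2K^2)\gamma^2/\rho$. This proves (9) in both cases.

Finally, inserting $\ell(z)\ge J^\star(z)/\Lambda$ into (9) gives

$$J^\star(z_1^\star(z))\le(1-\beta/\Lambda)\,J^\star(z)+(\beta/\Lambda)\,\delta.$$

The right side is a convex combination of two numbers not exceeding $J_0$. So $\mathbb Z$ is invariant, and iteration gives (10). $\square$

For $p=1$ we have $r=\delta=0$, so both parts of (1) hold exactly at a finite $\gamma$. For $p=2$ and $\rho=\gamma^4$ we have $r=O(\gamma^{-2})$ and $\delta=O(\gamma^{-1})$. This gives (1) for any level $J_0$ in (3) that is bounded away from zero. For $p=2$ and $\rho=\gamma^2$, the error is the constant $C$.

A smaller weight suffices for costs of quadratic type. The extra hypothesis below holds, for instance, when $\ell$ is a squared weighted distance to the target and the correction moves the prediction by $O(e)$.

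**Corollary 1.** *Let $p=2$ and let Assumptions 1–5 hold. Suppose also that $\sqrt\ell$ is Lipschitz on compact sets and that (6) holds with $\sqrt\ell$ in place of $\ell$. Then there is a constant $C'$ such that, for large $\gamma$:*

1. *If $\rho=\gamma^2$, then (9) holds with $r=C'J_0/\gamma$, which vanishes as $\gamma\to\infty$ when $J_0$ is fixed.*
2. *If $\rho=\mu\gamma^2$, with fixed $\mu\ge1$ and $0<\beta<1-\alpha(1+C'/\mu)$, then (9) and (10) hold with $r=\delta=0$.*

**Proof.** Put $W=\gamma+N$ and $M=\sqrt{WJ^\star(z)}$. By the Cauchy–Schwarz inequality,

$$\gamma\sqrt{\ell(\xi)}+\sum_{i=1}^N\sqrt{\ell(z_i^\star)}\le M.$$

The comparison with the corrected sequence now reads $\rho e^2\le2cMe+Wc^2e^2$. For large $\gamma$ we have $Wc^2\le\rho/2$ and $W\le2\gamma\le\rho$. Hence $e\le4cM/\rho$.

Enlarge $K$ so that $\sqrt{\ell(\xi^+)}\le\sqrt{\ell(\xi)}+Ke$. Then

$$E\le2KMe+2\rho K^2e^2\le C'\gamma J^\star(z)/\rho,\qquad C'=16cK+64c^2K^2.$$

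The first claim follows from (11). For the second, (7) and (11) give

$$J^\star(z_1^\star(z))-J^\star(z)\le-\bigl[1-(\alpha+\kappa/\gamma)(1+C'/\mu)\bigr]\ell(z),$$

and the bracket exceeds $\beta$ for large $\gamma$. Inequality (10) follows as before. $\square$

## 5. Illustrative example

Take $x=(a,y,w)\in\mathbb R^3$, $u=(b,v)\in\mathbb U=\{0,1\}\times[-1,1]$ and $N=3$, with the Euclidean norm. Let $\sigma(a)=\min\{1,\max\{0,a\}\}$ and

$$f_c(z)=\bigl(b-a,\;w-\sigma(a)v,\;v-w\bigr).$$

The Euler scheme with unit step gives

$$a^+=b,\qquad y^+=y+w-\sigma(a)v,\qquad w^+=v.$$

For $q\in\{1,2\}$, the stage cost is

$$\ell(z)=|a|^q+|30y|^q+|w|^q+|b|^q+|v|^q.$$

While $a=1$, the sum $s=y+w$ is conserved, but the input $v$ can lower $y$ for one step. The squared penalty makes this temporary gain attractive at the end of the horizon. The controller then postpones the switch to $a=0$ forever.

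**Proposition 2.** *Let $p=2$, $\rho=\gamma^2$ and $z_0^{\rm cl}=(1,d,0;1,0)$. Consider either of the settings*

- *(i) $q=1$, $J_0=34$, $d=1/\gamma$;*
- *(ii) $q\in\{1,2\}$, $J_0=9^{-q}\gamma$, $d=1/300$.*

*For all large $\gamma$, Assumptions 1–5 hold with constants independent of $\gamma$, and $z_0^{\rm cl}\in\mathbb Z$. Nevertheless, every closed-loop trajectory from this state satisfies $\ell(z_k^{\rm cl})\ge2$ for all $k$.*

**Proof.** In both settings, (3) holds with $\eta=9^{-q}$ for large $\gamma$. Assumptions 1 and 2 are immediate. Along a prediction from $z$, we have $s_1=y_0+w_0+(1-\sigma(a_0))v_0$ and

$$y_3=s_1+(1-\sigma(b_0))v_1-b_1v_2,\qquad f_c(z_3)=(b_3-b_2,\;v_2-b_2v_3,\;v_3-v_2).\tag{12}$$

*Assumption 5.* Take $\varepsilon_0=1/2$, so that $e\le\varepsilon_0$ forces $b_3=b_2$. If $b_2=1$, replace $v_3$ by $v_2$. If $b_2=0$, then $|v_2|\le e$ and $|v_3|\le2e$, and we replace both by $0$. In each case the terminal pair becomes steady. Only $v_2,v_3,w_3,y_3$ can change, each by at most $2e$.

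These four coordinates are uniformly bounded. Indeed, for $z\in\mathbb Z$ the optimal prediction has $|y_3|\le1$, so by (12) every prediction has $|y_3|\le5$. Hence (6) holds with a constant $c$ independent of $\gamma$.

*Assumptions 3 and 4.* Take $\alpha=5/8$ and $z\in\mathbb Z$.

If $\ell(z)\le5^{-q}$, then $|s_1|\le3/5$ and $1-\sigma(b_0)\ge4/5$. Choose $v_1=-s_1/(1-\sigma(b_0))\in[-1,1]$ and set all other input components to zero. This gives $z_3=0$.

If $\ell(z)>5^{-q}$, start from the optimal sequence, which has $\ell(\xi)\le9^{-q}$ and $e\le\gamma^{-1/2}$. For large $\gamma$, its correction ends at a steady pair with stage cost at most

$$9^{-q}+c\gamma^{-1/2}\le8^{-q}\le\alpha\,\ell(z).$$

In both cases the inputs are $O(\|z\|)$; in the second, this is because $\mathbb U$ is bounded and $\|z\|$ is bounded away from zero. Moreover, $\|f(\cdot)\|=O(\|\cdot\|)$ globally, and $\ell$ is comparable to $\|\cdot\|^q$. Thus (5) holds with a constant $\kappa$ independent of $\gamma$.

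*The initial state.* From $z_0^{\rm cl}$, the zero sequence ends at the steady pair $(0,d,0;0,0)$ and costs $3+(\gamma+4)(30d)^q$. In both settings, this is at most $J_0$ for large $\gamma$.

*The closed loop.* Let $z$ be any state with $a=b=1$ and $y+w=d$. Put $A=\ell(z)+\ell(f(z),0)$. By (12), every sequence with $b_1=0$ has $y_3=d$, so it costs at least

$$A+(\gamma+1)(30d)^q.\tag{13}$$

Now let $t=1/\gamma\le d$ and apply $\bigl((1,0),(0,t),(0,0)\bigr)$. This gives

$$z_2=(1,d,0;0,t),\qquad z_3=(0,d-t,t;0,0),\qquad\gamma^2\|f_c(z_3)\|^2=2.$$

The cost of this sequence minus (13) equals

$$D=4+(30d)^q+(\gamma+2)t^q-(\gamma+1)\,30^q\bigl[d^q-(d-t)^q\bigr].$$

For $q=1$, $D=30d-25-28t<0$. For $q=2$ and $d=1/300$, $D\to4+0.01-6<0$ as $\gamma\to\infty$.

So for large $\gamma$ every minimizer has $b_1=1$, and the successor state again has $a=b=1$ and $y+w=d$. By induction, $\ell(z_k^{\rm cl})\ge2$ for all $k$. $\square$

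This contradicts the second part of (1). It also contradicts the first part, since an error smaller than $2\beta$ at every step would eventually make $J^\star$ negative.

Setting (i) keeps the level fixed, and setting (ii) keeps the initial state fixed. We make no claim about the remaining case, in which both are fixed as $\gamma\to\infty$. There $\ell(\xi)\le J_0/\gamma$, so compactness of $\mathbb U^N$ makes the set $\{\ell=0\}$ $N$-reachable. That is the hypothesis the source sets out to remove.

For $q=2$, the example also satisfies the extra hypothesis of Corollary 1, so the restriction on $\mu$ cannot be dropped.

Finally, the checks of the assumptions and of $z_0^{\rm cl}\in\mathbb Z$ remain valid for $p=1$. With the unsquared penalty, Proposition 1 therefore gives geometric convergence from the same initial states. The origin is not $N$-reachable from them, since $w_3=v_2=0$ forces $y_3=d$.

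## 6. Conclusion

Under Assumptions 1–5, a contraction of the stage cost can replace $N$-reachability if the terminal derivative is penalized strongly enough. For large $\gamma$, the penalty $\gamma^2\|f_c\|$ is exact, and convergence follows from three comparisons of costs. The penalty $\gamma^2\|f_c\|^2$ can leave the closed loop away from the target for every large $\gamma$, so it needs a larger weight or further hypotheses.
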